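# Error Bounds for Approximate Policy Iteration: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of Munos (2003) bounds the asymptotic loss of *Approximate Policy Iteration* by $2\gamma/(1-\gamma)^2$ times a weighted *quadratic norm* of the Bellman residuals, or of the approximation errors. That statement cannot be proved at full strength, because it is false: for every $\gamma\in(0,1)$, both inequalities fail on a problem with two states.

We give a short, direct proof of a corrected theorem. With the original constant and distributions, the bounds hold for the root mean square of the loss over the iterations. They hold for its limit superior with an extra factor $(1+\sqrt\gamma)/\sqrt{1-\gamma}$. This factor is exactly optimal for the approximation error, and may be replaced by 9 for the Bellman residual. The consequences that Munos draws from his theorem keep their constants.

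## 1. Introduction

Take a *Markov Decision Process* (MDP) with a finite state space $X$, finitely many actions, and a discount factor $0<\gamma<1$. (For $\gamma=0$ every greedy policy is optimal.) A policy $\pi$ has a transition matrix $P^\pi$, a reward vector $r^\pi$ and a back-up operator $T^\pi V=r^\pi+\gamma P^\pi V$, whose fixed point is $V^\pi$. Hence, for every vector $V$,

$$V-V^\pi=(I-\gamma P^\pi)^{-1}(V-T^\pi V). \tag{1}$$

Fix an optimal policy $\pi^*$, with value $V^*$. Inequalities, squares and absolute values of vectors are read componentwise. Distributions are row vectors, and $\|h\|_\mu^2=\mu h^2$.

At step $k$, **Approximate Policy Iteration** forms some estimate $V_k$ of $V^{\pi_k}$ and moves to a greedy policy $\pi_{k+1}$, meaning that $T^{\pi_{k+1}}V_k\ge T^\pi V_k$ for all $\pi$. The *loss*, the *approximation error* and the *Bellman residual* are

$$l_k=V^*-V^{\pi_k}\ge0,\qquad e_k=V_k-V^{\pi_k},\qquad b_k=V_k-T^{\pi_k}V_k.$$

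With $K=2\gamma/(1-\gamma)^2$, the classical guarantee is $\limsup_k\|l_k\|_\infty\le K\sup_k\|e_k\|_\infty$ (Bertsekas & Tsitsiklis, 1996). Munos (2003, Theorem 1) states the quadratic analogues

$$\limsup_{k\to\infty}\|l_k\|_\mu\le K\limsup_{k\to\infty}\|b_k\|_{\mu_k}, \tag{2}$$

$$\limsup_{k\to\infty}\|l_k\|_\mu\le K\limsup_{k\to\infty}\|e_k\|_{\widetilde\mu_k}, \tag{3}$$

where $\mu$ is arbitrary and $\mu_k,\widetilde\mu_k$ are recalled below. His argument moves a nonnegative matrix inside a componentwise limit superior, between his Corollaries 1 and 2. This step is invalid, since different components may peak at different iterations. The bounds are restated by Scherrer (2007, Proposition 7), and we know of no earlier report that they fail.

Section 2 gives the corrected theorem, and Appendix A contains its entire proof. Section 3, proved in Appendix B, shows that a correction is unavoidable and measures its size. The proof of the corrected theorem does not use it.

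The original argument takes three lemmas and two corollaries, and tracks the gain $V^{\pi_{k+1}}-V^{\pi_k}$ through two telescoping expansions. The more general analysis of Scherrer et al. (2012) uses three coupled recursions. Here one splitting of the loss, at the greedy back-up $T^{\pi_{k+1}}V_k$, gives the recursion of Munos's Lemma 4 directly.

The ingredients have precedents. The splitting is the usual device for bounding the loss of a greedy policy (see Williams & Baird, 1993; Singh & Yee, 1994). Unrolling a componentwise recursion and applying Jensen's inequality is standard in finite-iteration analyses (Antos et al., 2008; Farahmand et al., 2010). Scherrer (2014) compares each unrolled term with the discounted occupancy of $\pi^*$, as we do for (5). The form of (6) is that of a value iteration bound in Scherrer (2007, Proposition 3).

## 2. Corrected Quadratic Norm Bounds

Abbreviate $P_k=P^{\pi_k}$ and $R_k=(I-\gamma P_k)^{-1}=\sum_{t\ge0}\gamma^tP_k^t$, and define $P_*,R_*$ in the same way from $\pi^*$. Each resolvent is nonnegative with row sums $1/(1-\gamma)$, so

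$$S_k=\tfrac{1-\gamma}{2}\big[P_{k+1}R_{k+1}+P_*R_k\big],\qquad
\widetilde S_k=\tfrac{1-\gamma}{2}\big[P_{k+1}R_{k+1}(I+\gamma P_k)+P_*\big]$$

are stochastic matrices. Munos's distributions are

$$\mu_k=(1-\gamma)\mu R_*S_k,\qquad \widetilde\mu_k=(1-\gamma)\mu R_*\widetilde S_k.$$

**Theorem 1** *Let $\mu$ be any distribution, and let $(u_k,M_k,\nu_k)$ stand for either $(b_k,S_k,\mu_k)$ or $(e_k,\widetilde S_k,\widetilde\mu_k)$. For every $n$,*

$$\sum_{k=0}^{n}\|l_k\|_\mu^2\le\frac{\|l_0\|_\infty^2}{1-\gamma}+K^2\sum_{k=0}^{n-1}\|u_k\|_{\nu_k}^2. \tag{4}$$

*Moreover, with $\kappa=(1+\sqrt\gamma)/\sqrt{1-\gamma}$,*

$$\limsup_{k\to\infty}\|l_k\|_\mu\le\kappa K\limsup_{k\to\infty}\|u_k\|_{\nu_k}, \tag{5}$$

$$\limsup_{k\to\infty}\|l_k\|_\mu\le K\limsup_{k\to\infty}\ \sup_{j\ge0}\|u_k\|_{\mu P_*^jM_k}. \tag{6}$$

Each bound alters one feature of (2) and (3): (4) averages over the iterations, (5) changes the constant, and (6) changes the distributions.

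**Remark 1** Inequalities (2) and (3) do hold as printed in two cases. If $\|l_k\|_\mu$ converges, for instance because the policies stabilize, divide (4) by $n$ and let $n\to\infty$. If $\mu P_*=\mu$, use (6), where now $\mu P_*^jM_k=\nu_k$ for all $j$.

Taking point masses for $\mu$ in (6) recovers the max-norm guarantee. It also gives the bound needed for linear approximation.

**Corollary 1** *Suppose that a distribution $\overline\mu$ and a constant $C$ satisfy $P^\pi(x,y)\le C\overline\mu(y)$ for all $\pi,x,y$. Then, for $u_k=b_k$ and for $u_k=e_k$,*

$$\limsup_{k\to\infty}\|l_k\|_\infty\le K\sqrt C\,\limsup_{k\to\infty}\|u_k\|_{\overline\mu}.$$

This corollary can replace Munos's Theorem 1 and Lemma 1 in the proofs of his Theorems 2 and 3, with no change of constants.

## 3. Necessity of the Correction

### 3.1. A counterexample with two states

**Theorem 2** *For every $\gamma\in(0,1)$, each of (2) and (3) is violated by a run on a deterministic MDP with two states and two actions. In these runs the optimal policy and all greedy policies are unique, and $V_k$ depends only on $\pi_k$.*

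### 3.2. The best constant

With the limit superior and the original distributions both retained, the two measures of error behave differently.

**Theorem 3** *For every $\gamma\in(0,1)$, the smallest constant that can replace $K$ in (3), over all MDPs and all choices of $\pi^*$, $\mu$ and the run, is $\kappa K$.*

**Theorem 4** *Inequality (2) holds with $9K$ in place of $K$.*

As $\gamma\to1$, the correct order is therefore $(1-\gamma)^{-5/2}$ for the approximation error and $(1-\gamma)^{-2}$ for the Bellman residual. We do not claim that 9 is optimal.

## 4. Conclusion

The distributions $\mu_k$ and $\widetilde\mu_k$ average the error of one iteration over all distances along an optimal trajectory. The loss instead collects the error of a different iteration at each distance. Summing over the iterations removes this mismatch and restores the constant $K$. For individual iterates, a larger constant or different distributions are required.

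## A. Proof of Theorem 1

Greediness gives $V_k-T^{\pi_{k+1}}V_k\le b_k$, so by (1),

$$V_k-V^{\pi_{k+1}}\le R_{k+1}b_k. \tag{7}$$

It also gives $T^{\pi^*}V_k\le T^{\pi_{k+1}}V_k$, so

$$\begin{aligned}
l_{k+1}&\le(V^*-T^{\pi^*}V_k)+(T^{\pi_{k+1}}V_k-V^{\pi_{k+1}})\\
&=\gamma P_*(l_k-e_k)+\gamma P_{k+1}(V_k-V^{\pi_{k+1}})\\
&\le\gamma P_*l_k+\gamma\big(P_{k+1}R_{k+1}b_k-P_*e_k\big).
\end{aligned}$$

Substitute $e_k=R_kb_k$ or $b_k=(I-\gamma P_k)e_k$, both instances of (1), and bound $\pm u_k$ by $|u_k|$:

$$l_{k+1}\le\gamma P_*l_k+(1-\gamma)K\,M_k|u_k|. \tag{8}$$

Put $p_j=(1-\gamma)\gamma^j$ and $a_{j,k}=\|u_k\|_{\mu P_*^jM_k}$. By the definition of $\nu_k$,

$$\sum_{j\ge0}p_ja_{j,k}^2=\|u_k\|_{\nu_k}^2. \tag{9}$$

Iterate (8) and take norms, using $l_k\ge0$ and Jensen's inequality $\|Ph\|_\mu\le\|h\|_{\mu P}$ for stochastic $P$:

$$\|l_k\|_\mu\le\gamma^k\|l_0\|_\infty+K\sum_{j<k}p_j\,a_{j,k-1-j}. \tag{10}$$

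The weights $\gamma^k,p_0,\dots,p_{k-1}$ add up to one, so convexity gives

$$\|l_k\|_\mu^2\le\gamma^k\|l_0\|_\infty^2+K^2\sum_{j<k}p_j\,a_{j,k-1-j}^2.$$

Summing over $k\le n$ and applying (9) proves (4).

For nonnegative sequences $w,c$ with $w$ summable, separating finitely many initial terms of $c$ shows that

$$\limsup_{k\to\infty}\sum_{j\le k}w_jc_{k-j}\le\Big(\sum_jw_j\Big)\limsup_{k\to\infty}c_k. \tag{11}$$

Apply this to (10). The bound $p_ja_{j,k}\le\sqrt{p_j}\,\|u_k\|_{\nu_k}$ from (9), with $\sum_j\sqrt{p_j}=\kappa$, proves (5). The bound $a_{j,k}\le\sup_ia_{i,k}$, with $\sum_jp_j=1$, proves (6). □

### Proof of Corollary 1

The matrix $P_*^jM_k$ is a convex combination of nonempty products of matrices $P^\pi$. Each row of such a product is a mixture of rows of its last factor, so $\mu P_*^jM_k\le C\overline\mu$. Apply (6) to each of the finitely many point masses $\mu$. □

## B. Proofs of Section 3

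### Proof of Theorem 2

Let $X=\{1,2\}$, and let $\mu=\delta_1$ be the point mass at 1. Switching state earns $0$ and staying earns $-1$. The unique optimal policy always switches, and $V^*=0$.

Write $\{i,j\}=\{1,2\}$, and let $\sigma_i$ be the policy that goes to $i$ from both states. Its values are $-1/(1-\gamma)$ at $i$ and $-\gamma/(1-\gamma)$ at $j$. Fix $\Delta>(1-\gamma)/\gamma$. When $\pi_k=\sigma_i$, choose

$$e_k(i)=c_i,\qquad e_k(j)=c_i+\Delta,$$

with constants $c_1,c_2$ to be set later. Then $\gamma[V_k(j)-V_k(i)]=\gamma(1+\Delta)>1$, so the only greedy policy is $\sigma_j$. Started at $\sigma_1$, the run alternates between the two policies, and

$$\limsup_{k\to\infty}\|l_k\|_\mu=\frac1{1-\gamma}.$$

When $\pi_k=\sigma_i$, every row of $P_k$ is $\delta_i$ and every row of $P_{k+1}$ is $\delta_j$. Hence, for any distribution $d$,

$$dS_k=d\widetilde S_k=\tfrac12\big[\delta_j+\gamma\delta_i+(1-\gamma)dP_*\big].$$

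Take $d=(1-\gamma)\mu R_*=(1,\gamma)/(1+\gamma)$. Then $\mu_k=\widetilde\mu_k=(q_i,1-q_i)$, where

$$q_1=\frac{\gamma}{1+\gamma}<\frac12,\qquad q_2=\frac12+\frac{\gamma(1-\gamma)}{2(1+\gamma)}>\frac12.$$

Here $b_k=(I-\gamma P_k)e_k=e_k-\gamma c_i\mathbf 1$, with entries $(1-\gamma)c_i$ and $(1-\gamma)c_i+\Delta$. To refute (2), choose $c_i$ so that $b_k$ has mean zero under $\mu_k$. To refute (3), do the same for $e_k$. In either case the centered vector has two entries $\Delta$ apart, so its norm is $\Delta\sqrt{q_i(1-q_i)}$. As $\Delta$ decreases to $(1-\gamma)/\gamma$, the claimed upper bound tends to

$$\frac{2}{1-\gamma}\max_i\sqrt{q_i(1-q_i)}<\frac1{1-\gamma}.$$

It is therefore violated for $\Delta$ close enough to $(1-\gamma)/\gamma$. □

**Remark 2** For $\gamma=1/2$ we have $K=4$, $q_1=1/3$ and $q_2=7/12$. With $\Delta=1.01$, the left side of (2) or (3) is $2$, and the right side is $1.01\sqrt{35}/3<1.992$.

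### Proof of Theorem 3

The constant $\kappa K$ is valid by (5). For the converse we modify the chain of Bertsekas and Tsitsiklis (1996, Example 6.4), adding exits that keep the mass of $\widetilde\mu_k$ away from the errors.

Fix $n\ge1$. Put $h_j=p_j^{-1/2}$, $L_n=0$ and $L_j=\gamma L_{j+1}+2\gamma h_j/(1-\gamma)$ for $j<n$, so that

$$L_0=K\sum_{j<n}\sqrt{p_j}.$$

The states are $x_j,y_j$ for $0\le j\le n$ and $z_j$ for $0\le j<n$. Each $y_j$ is absorbing with reward $0$. The other moves are:

- *exit*, from $x_j$ to $y_j$, with reward $0$;
- *advance* (for $j<n$), from $x_j$ or $z_j$ to $x_{j+1}$, with reward $0$;
- *wait* (for $j<n$), from $x_j$ or $z_j$ to $z_j$, with reward $-(1-\gamma)L_j$.

Moves may be duplicated to give every state three actions. Clearly $V^*=0$. Let $\pi^*$ advance wherever it can, let $\mu=\delta_{x_0}$, and let $\pi_0$ exit at every $x_j$ and advance at every $z_j$.

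Say that a policy is at *stage* $m$ if it agrees with $\pi_0$ at $x_i,z_i$ for all $i<m$ and has value $-L_m$ at $x_m$. Thus $\pi_0$ is at stage $n$. When $\pi_k$ is at stage $j+1$, set

$$e_k(x_{j+1})=-h_j,\qquad e_k(z_j)=h_j,\qquad e_k(y_j)=-(L_{j+1}+h_j),$$

and $e_k=0$ elsewhere. Then

$$V_k(x_{j+1})=V_k(y_j)=-(L_{j+1}+h_j),\qquad V_k(z_j)=h_j-\gamma L_{j+1}.$$

All moves at $x_j$ and $z_j$ now have the same backed-up value $-\gamma(L_{j+1}+h_j)$, and we let $\pi_{k+1}$ wait at both. For $i<j$, $V_k$ vanishes at $y_i,z_i,x_{i+1}$, so the moves of $\pi_0$ at $x_i,z_i$ are greedy, and we keep them. With any greedy choices elsewhere, $\pi_{k+1}$ is at stage $j$.

The optimal trajectory is $x_0,\dots,x_n,y_n,y_n,\dots$. Consider the rows of $\widetilde S_k$ along it.

- Row $x_i$, for $i<j$, is supported on $\{y_i,x_{i+1}\}$, where $e_k=0$.
- Row $x_j$ is supported on $\{z_j,x_{j+1}\}$, where $|e_k|=h_j$.
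- Each later row is supported on states reachable from $x_{j+1}$ in at least one step, where $e_k=0$.

By (9), $\|e_k\|_{\widetilde\mu_k}^2=p_jh_j^2=1$.

After $n$ steps the policy is at stage $0$, and $\|l_n\|_\mu=L_0$. Now use zero errors. By (8) the loss tends to zero, and there are finitely many policies, so the run reaches an optimal one. At that point $V_k=0$ and $\pi_0$ is greedy, so the cycle can be repeated forever.

For this run, $\limsup_k\|e_k\|_{\widetilde\mu_k}=1$ and $\limsup_k\|l_k\|_\mu\ge L_0$. Finally, $L_0\to\kappa K$ as $n\to\infty$. □

### Proof of Theorem 4

Put $G=\gamma P_*$ and

$$s_k=\gamma P_{k+1}R_{k+1}|b_k|,\qquad f_k=s_k+GR_k|b_k|=(1-\gamma)KS_k|b_k|.$$

The loss satisfies two recursions:

$$l_{k+1}\le G(l_k+R_k|b_k|)+s_k,\qquad l_{k+1}\le(l_k+R_k|b_k|)+s_k.$$

The first is (8). For the second, (7) gives $l_{k+1}-l_k\le(R_{k+1}-I)b_k-(R_k-I)b_k$, where $R_{k+1}-I=\gamma P_{k+1}R_{k+1}$ and $0\le R_k-I\le R_k$.

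For $\theta\in[\frac12,1]$, let $W=\theta G+(1-\theta)I$. Mixing the recursions gives $l_{k+1}\le W(l_k+R_k|b_k|)+s_k$. Multiply by $\theta G$, which commutes with $W$ and is at most $W$ entrywise, to get

$$\theta Gl_{k+1}\le W(\theta Gl_k+f_k).$$

The first recursion and induction now yield

$$\theta l_{k+1}\le\theta Gl_k+f_k\le\theta W^kGl_0+\sum_{t=0}^kW^tf_{k-t}.$$

The row sums of $W$ are at most $\rho=(1+\gamma)/2$. Integrating over $\theta$, with $N_t=\int_{1/2}^1W^t\,d\theta$, we obtain

$$\|l_{k+1}\|_\mu\le\rho^k\|l_0\|_\infty+\frac83\sum_{t=0}^k\|N_tf_{k-t}\|_\mu. \tag{12}$$

The row sums of $N_t$ are at most $\rho^t/2$. Also, by the beta integral,

$$0\le N_t\le\sum_{j=0}^tG^j\binom tj\int_0^1\theta^j(1-\theta)^{t-j}\,d\theta=\frac1{t+1}\sum_{j=0}^tG^j\le\frac{R_*}{t+1}.$$

Cauchy–Schwarz in each row of $N_t$, followed by Jensen's inequality for $S_k$, gives

$$\|N_tf_k\|_\mu^2\le\frac{\rho^t}{2(t+1)}\,\mu R_*f_k^2\le\frac{(1-\gamma)\rho^t}{2(t+1)}\,K^2\|b_k\|_{\mu_k}^2.$$

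Since $\rho\le e^{-(1-\gamma)/2}$,

$$\sum_{t\ge0}\frac{\rho^{t/2}}{\sqrt{t+1}}\le1+\int_0^\infty\frac{e^{-(1-\gamma)x/4}}{\sqrt x}\,dx=1+\frac{2\,\Gamma(1/2)}{\sqrt{1-\gamma}}<\frac{4.6}{\sqrt{1-\gamma}}.$$

Applying (11) to (12) proves (2) with the constant $\frac83\cdot\frac{4.6}{\sqrt2}\,K<9K$. □

## References

Antos, A., Szepesvári, Cs., & Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning, 71*, 89–129.

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-dynamic programming.* Athena Scientific.

Farahmand, A.-m., Munos, R., & Szepesvári, Cs. (2010). Error propagation for approximate policy and value iteration. *Advances in Neural Information Processing Systems 23.*

Munos, R. (2003). Error bounds for approximate policy iteration. *Proceedings of the 20th International Conference on Machine Learning*, 560–567.

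Scherrer, B. (2007). Performance bounds for λ policy iteration and application to the game of Tetris. arXiv:0711.0694 (revised version).

Scherrer, B. (2014). Approximate policy iteration schemes: A comparison. *Proceedings of the 31st International Conference on Machine Learning.* arXiv:1405.2878.

Scherrer, B., Gabillon, V., Ghavamzadeh, M., & Geist, M. (2012). Approximate modified policy iteration. *Proceedings of the 29th International Conference on Machine Learning.* arXiv:1205.3054.

Singh, S., & Yee, R. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning, 16*, 227–233.

Williams, R. J., & Baird, L. C. (1993). *Tight performance bounds on greedy policies based on imperfect value functions.* Technical report, Northeastern University.
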